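\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\us}{\underline{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Exact Asymptotics of Deep Network Approximation\\ in Terms of Intrinsic Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
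A deep network can be adapted to a new target function by changing a few of its parameters, called intrinsic, while the others stay frozen. Shen, Yang, and Zhang showed that a few such parameters suffice to approximate any continuous function, and the optimal order of the error in terms of the intrinsic and total parameter counts has since been found. This paper determines the leading constant, together with the separate roles of width and depth. For ReLU networks with $n$ intrinsic parameters, width $N$, and depth $L$, put $B=(\log_2N)\sum_{\ell=1}^L\min\{n,\ell N^2\}$. First, we construct networks whose $L^p$ error on a H\"older ball of any order $s>0$ on $[0,1]^d$ is at most $(1+o(1))(\kappa/B)^{s/d}$ as $N,L\to\infty$, uniformly in $n\ge1$. Here $1\le p\le\infty$, and $\kappa$ is the metric entropy constant of the ball. A sharp bound for general continuous functions follows. Next, we prove a lower bound with the same constant whenever $\min\{n,L\}=N^{o(1)}$. For example, for $1$-Lipschitz functions on $[0,1]$ the best uniform error is asymptotic to $1/(L\log_2N)$ with one intrinsic parameter, and to $2/(N^2L^2\log_2N)$ when all parameters are intrinsic and $L=N^{o(1)}$.
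\end{abstract}

\section{Introduction}

Large neural networks are expensive to train and to store. One network is therefore often reused for many tasks, with only a small part of its parameters changed from task to task. How much accuracy does this cost? Shen, Yang, and Zhang \cite{SYZ} studied the question as an approximation problem. They call a parameter \textbf{intrinsic} if it depends on the target function; we call the other parameters \textbf{frozen}. Their main theorem gives a ReLU network with $n+2$ intrinsic parameters, and of order $n2^{dn}$ parameters in all, that approximates every $f\in C([0,1]^d)$ in $L^p$, $p<\infty$, within
\begin{equation}\label{eq:old}
\omega_f(\sqrt d\,2^{-n})+2^{-n+2}\omega_f(\sqrt d),
\end{equation}
where $\omega_f(t)=\sup\{|f(x)-f(y)|:\|x-y\|_2\le t\}$.

The fast decay in \eqref{eq:old} is paid for by the growth of the frozen part. Zhang \cite{Zhang} took this cost into account. If all $P$ parameters of a network are affine functions of $n\ge4$ variables, the best uniform error on a H\"older ball of order $s\le1$ has order $(P\min\{n,P\})^{-s/d}$. When every parameter is intrinsic, width $O(N)$ and depth $O(L)$ give the order $(N^2L^2\log N)^{-s/d}$ \cite{SYZopt,Nagler}. These results determine the best error at most up to constant factors.

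We show that the error, including its leading constant, is governed by
\begin{equation}\label{eq:B}
B=B(n,N,L):=S\log_2N,\qquad S=S(n,N,L):=\sum_{\ell=1}^L\min\{n,\ell N^2\}.
\end{equation}
The formula has a simple reading. A parameter that enters layer $\ell$ is followed by $L-\ell$ layers, and each of them can read $\log_2N$ of its bits. A layer has room for about $N^2$ parameters. Placing $n$ parameters as early as possible thus gives about $B$ bits. Our results say that the best network is asymptotically exactly as accurate as the best code with $B$ bits and an unrestricted decoder.

The paper makes three contributions.
\begin{itemize}
\item First, with $n+2$ intrinsic parameters and any sufficiently large width and depth, we approximate every continuous function uniformly within $\omega_f(3\sqrt d\,B^{-1/d})$. Theorem~\ref{thm:main} gives this bound in a form whose constant cannot be improved.
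\item Next, for H\"older balls of every order $s>0$ and every $L^p$-norm, we attain the error $(1+o(1))(\kappa/B)^{s/d}$, where $\kappa$ is the entropy constant of the ball. One construction covers the whole range from $n=1$ to fully trainable networks (Theorem~\ref{thm:upper}).
\item Finally, we prove a lower bound for networks with arbitrary real parameters (Theorem~\ref{thm:lower}). It matches the upper bound up to a factor $1+o(1)$ when $\min\{n,L\}=N^{o(1)}$.
\end{itemize}

Section~\ref{sec:main} states the theorems and relates them to earlier work. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes. The proofs are in the appendix.

\section{Main results and further interpretation}\label{sec:main}

\subsection{Main results}

A network of width $N$ and depth $L$ is an alternating composition of affine maps and the entrywise map $\sigma(t)=\max\{t,0\}$, with at most $L$ hidden layers of at most $N$ neurons each. Let $\calH(n,N,L)$ be the set of such networks $\phi(\,\cdot\,;\theta):\R^d\to\R$ in which at most $n$ weights and biases are variables, collected in $\theta\in\R^n$, and the rest are frozen. Each variable occupies a single entry of a weight matrix or bias vector.

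For $s>0$ put $\us=\lceil s\rceil-1$. The H\"older ball $\F_s$ consists of all $f\in C^{\us}([0,1]^d)$ with
\begin{equation}\label{eq:ball}
|\partial^\gamma f(0)|\le1\quad(|\gamma|\le\us),\qquad
|\partial^\gamma f(x)-\partial^\gamma f(y)|\le\|x-y\|_2^{s-\us}\quad(|\gamma|=\us).
\end{equation}
Write $\|\cdot\|_p$ for the norm of $L^p([0,1]^d)$. Let $H(\eps)$ be the binary logarithm of the least number of closed $L^p$-balls of radius $\eps$ that cover $\F_s$. Its order $\eps^{-d/s}$ is classical \cite{KT}. We normalize our bounds by
\[
\kappa=\kappa(s,d,p):=\lim_{\eps\to0}\eps^{d/s}H(\eps)\in(0,\infty),\qquad \kappa_d:=\kappa(1,d,\infty).
\]
Kolmogorov and Tikhomirov \cite[\S2]{KT} showed that $\kappa_1=1$. For completeness, and with no claim of novelty, Lemma~\ref{lem:entropy} checks that the limit exists and that $\kappa_d^{1/d}\le1.1\sqrt d$.

Let $\overline\omega_f$ be the least concave majorant of $\omega_f$ on $[0,\infty)$.

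\begin{theorem}\label{thm:main}
Given $d\in\N^+$ and $\eta>0$, there is $N_0$ with the following property. For all $n\ge1$ and $N,L\ge N_0$ there exists $\phi\in\calH(n+2,N,L)$ such that every $f\in C([0,1]^d)$ admits $\theta$ with
\[
\|\phi(\,\cdot\,;\theta)-f\|_\infty\le\tfrac12\overline\omega_f(h)\le\omega_f(h),
\qquad h=(2+\eta)\Big(\frac{\kappa_d}{B(n,N,L)}\Big)^{1/d}.
\]
\end{theorem}

As in \cite{SYZ}, two of the intrinsic parameters are a scale factor and a vertical shift. The choice $\eta=1/2$ gives $h\le3\sqrt d\,B^{-1/d}$.

On a H\"older ball these two parameters are not needed, and higher smoothness can be exploited. Define
\[
\calE_{s,p}(\phi):=\sup_{f\in\F_s}\inf_{\theta}\|\phi(\,\cdot\,;\theta)-f\|_p,\qquad
\calE_{s,p}(n,N,L):=\inf_{\phi\in\calH(n,N,L)}\calE_{s,p}(\phi).
\]

\begin{theorem}\label{thm:upper}
Given $d\in\N^+$, $s>0$, $p\in[1,\infty]$, and $\eta>0$, there is $N_0$ with the following property. For all $n\ge1$ and $N,L\ge N_0$ there exists $\phi\in\calH(n,N,L)$ with
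\[
\calE_{s,p}(\phi)\le(1+\eta)\Big(\frac{\kappa}{S\log_2N}\Big)^{s/d}.
\]
Its intrinsic parameters lie in at most $2^d+1+2n/N^2$ of its affine maps.
\end{theorem}

The next theorem is the converse. It restricts neither the size or precision of the parameters nor the way $\theta$ depends on $f$.

\begin{theorem}\label{thm:lower}
Given $d\in\N^+$, $s>0$, $p\in[1,\infty]$, and $\eta>0$, there is $N_0$ with the following property. Let $n,D\ge1$ and $N,L\ge N_0$. If the intrinsic parameters of $\phi\in\calH(n,N,L)$ lie in at most $D$ of its affine maps, then
\[
\calE_{s,p}(\phi)\ge(1-\eta)\Big(\frac{\kappa}{S\log_2(ND)}\Big)^{s/d}.
\]
\end{theorem}

One can always take $D=\min\{n,L+1\}$, so the two bounds combine as follows.

\begin{corollary}\label{cor:exact}
If $N,L\to\infty$ and $\log\min\{n,L\}=o(\log N)$, then
\[
\calE_{s,p}(n,N,L)=(1+o(1))\,(\kappa/B)^{s/d}.
\]
\end{corollary}

The corollary shows that the number $2$ in the definition of $h$ in Theorem~\ref{thm:main} cannot be lowered. Indeed, $\frac12\overline\omega_f(h)\le h/2$ on $\F_1$, and $B(n+2,N,L)\le(1+2/n)B(n,N,L)$, so a smaller number would contradict the corollary for large fixed $n$.

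Outside the range of the corollary, our bounds do not match. If $\min\{n,L\}\le N^C$, they differ by a factor of at most $(1+C)^{s/d}+o(1)$. If $n$ and $L$ both grow faster than every power of $N$, they do not determine the order; for fully trainable networks this is a known open problem \cite{Nagler}.

\subsection{Further interpretation}

\subsubsection{Connection to transfer learning}

Think of the frozen parameters as a backbone shared by all tasks. If $n=\varrho N^2L$ with $\varrho\le1$, so that about a fraction $\varrho$ of the parameters is retrained, then
\[
B=(1+o(1))\,(1-\varrho/2)\,nL\log_2N .
\]
For $L=N^{o(1)}$, freezing the other parameters therefore multiplies the best error by $(2\varrho-\varrho^2)^{-s/d}$, asymptotically. For small $\varrho$, doubling the depth of the backbone is worth as much as doubling $n$, whereas the width must be squared to have the same effect.

One may also let all parameters be affine functions of $n$ variables, as in \cite{Zhang}. The proof of Theorem~\ref{thm:lower} covers this model, with $S$ replaced by $nL$ and $D$ by $L+1$. Hence, if $n=o(N^2L)$ and $L=N^{o(1)}$, the extra freedom does not improve even the leading constant.

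These statements concern the approximation error only. Our backbone is designed rather than trained, its weights can be very large, and $\theta$ depends discontinuously on $f$.

\subsubsection{Related work}

The closest results are \cite{SYZ} and \cite{Zhang}. For fixed width $N=N_0$ the total parameter count $P$ is of order $L$, and $B$ is of order $P\min\{n,P\}$. Thus Theorems~\ref{thm:main} and~\ref{thm:upper} contain the upper rate of \cite{Zhang}. They add the dependence on the width, the cases $s>1$ and $n<4$, and the exact constant. Partially trainable networks with random frozen neurons are studied in \cite{He}.

For fully trainable networks, optimal or nearly optimal orders were obtained in \cite{Yar,YZ,Lu,SYZopt,Siegel,Nagler}. For instance, \cite{SYZopt} gives the error $131\sqrt d\,(N^2L^2\log_3(N+2))^{-s/d}$ for $s\le1$, with width $O(N)$ and depth $O(L)$. Nagler \cite{Nagler} reaches the same order for all $s>0$ with bounded weights, a property our networks do not have. Comparisons between networks and optimal codes at the level of exponents are developed in \cite{EPGB}. We know of no earlier determination of the leading constant of $\calE_{s,p}(n,N,L)$, even for fully trainable networks.

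Our proofs use several established ideas. Bit extraction goes back to \cite{BMM,BHLM} and sawtooth iteration to \cite{Tel}; the two are combined in \cite{SYZ}. Two-scale coding and the splitting of a grid into separated subgrids appear in \cite{Yar,YZ}. Spending almost all resources on storage and decoding locally is the principle behind Lupanov's asymptotics for Boolean circuits \cite{Lup}. The passage from Lipschitz to continuous functions is Korneichuk's \cite{Kor}. The lower bound uses the layerwise count of \cite{BMM,BHLM}, a perturbation argument from real algebraic geometry \cite[Chapter~13]{BPR}, and Dudley's sampling argument \cite{Dud}. Earlier lower bounds in $L^p$ are in \cite{Ach,Siegel}.

Two further points preserve the constant. In the construction, almost every neuron can serve both to address one weight matrix and to read the preceding one, while $o(N)$ neurons decode at the full rate in the same layers. In the lower bound, the layerwise count is applied to only $n$ inputs at a time, so the size of the sample is paid for once rather than in every layer.

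\section{Examples}\label{sec:ex}

\subsection{The setting of the original theorem}

In Theorem~\ref{thm:main} take $\eta=1/2$, $N=N_0\ge2$, and $L=\max\{N_0,\lceil2\cdot3^d2^{dn}/n\rceil\}$. Then $n\le L$ and $B\ge nL/2\ge3^d2^{dn}$. So $n+2$ intrinsic parameters give the uniform error $\omega_f(\sqrt d\,2^{-n})$ with $O_d(2^{dn}/n)$ parameters in all. Compared with \eqref{eq:old}, the second term is gone and the network is smaller by a factor of order $n^2$. This size agrees with the rate in \cite{Zhang}.

\subsection{Lipschitz functions on an interval}

For $d=s=1$ and $p=\infty$ we have $\kappa=1$, so Corollary~\ref{cor:exact} is fully explicit. The table gives the best error up to a factor $1+o(1)$ as $N,L\to\infty$.
\begin{center}
\begin{tabular}{lll}
\toprule
intrinsic parameters & condition & best uniform error\\
\midrule
$n=N^{o(1)}$, e.g., $n=1$ & none & $1/(nL\log_2N)$\\
$n=o(N^2L)$ & $L=N^{o(1)}$ & $1/(nL\log_2N)$\\
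$n=\varrho N^2L$, $0<\varrho\le1$ & $L=N^{o(1)}$ & $2/\big((2\varrho-\varrho^2)N^2L^2\log_2N\big)$\\
all parameters & $L=N^{o(1)}$ & $2/(N^2L^2\log_2N)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:con}

A ReLU network with $n$ intrinsic parameters, width $N$, and depth $L$ can approximate a H\"older ball asymptotically as well as an optimal code with $B(n,N,L)$ bits. When $\min\{n,L\}=N^{o(1)}$, no such network does better. The same construction gives a sharp bound for all continuous functions in terms of the modulus of continuity. It remains open whether $D$ can be removed from Theorem~\ref{thm:lower}, and what the constant becomes when the weights are bounded.

\appendix

\section{Proofs of main theorems}

After fixing notation, we deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:upper} and then prove Theorems~\ref{thm:upper} and~\ref{thm:lower}. The construction rests on an auxiliary result, Theorem~\ref{thm:memory}, proved in Section~\ref{sec:memory}. The remaining tools are proved in Section~\ref{sec:tools}.

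\subsection{Notations}

\begin{itemize}
\item The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\min\{N,L\}\to\infty$. They are uniform in $n$ and in the target function, and $\min\{N,L\}$ is always taken large. Constants may depend on $d,s,p$ and on the fixed integers $R,m,r$ below.

\item A number is \emph{moderate} if its absolute value is at most $(NL)^{O(1)}$. We put $A=\lceil\sqrt{NL}\rceil$.

\item A map with $O(1)$ inputs and outputs is \emph{negligible} if it is the restriction of a frozen network of width $o(N)$ and depth $o(L)$. Outside its domain, we let it take the values of that network. Since $t=\sigma(t)-\sigma(-t)$, boundedly many negligible maps, composed or run in parallel, form a negligible map.

\item Let $Z(t)=\operatorname{dist}(t,2\Z)$. For $j\in\N^+$ we have $Z(jZ(t))=Z(jt)$ and
\begin{equation}\label{eq:saw}
Z(jt)=j\sigma(t)+2j\sum_{i=1}^{j-1}(-1)^i\sigma(t-i/j)\qquad(0\le t\le1).
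\end{equation}

\item The $K$-grid consists of the closed cubes $Q_\beta=(\beta+[0,1]^d)/K$, $\beta\in\{0,\dots,K-1\}^d$. The \emph{color} of $Q_\beta$ is $\beta\bmod2\in\{0,1\}^d$, and $U_c$ is the union of the cubes of color $c$. The operator $E_K$ replaces a function by its mean on each cube. It does not increase any $L^p$-norm.

\item Define $\F_s(M)$ as in \eqref{eq:ball}, but with $|\partial^\gamma f(0)|\le M$. Let $H(\eps,M)$ be its entropy. Subtracting the Taylor polynomial of degree $\us$ at $0$ maps $\F_s(M)$ into $\F_s$. There is $C_0\ge1$ such that, for $M\ge1$, all derivatives of order at most $\us$ of $f\in\F_s(M)$ are bounded by $C_0M$, and
\begin{equation}\label{eq:avg}
\|f-E_Kf\|_\infty\le\omega_f(\sqrt d/K)\le C_0MK^{-\min\{s,1\}}.
\end{equation}
On the $K$-grid put $f_\beta(y)=K^sf((\beta+y)/K)$. For $f\in\F_s$ and $g\in L^p$,
\begin{equation}\label{eq:scale}
f_\beta\in\F_s(C_0K^s),\qquad\|f-g\|_p\le K^{-s}\max_\beta\|f_\beta-g_\beta\|_p .
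\end{equation}

\item The sum $S$ does not change with $n$ once $n\ge N^2L$. Moreover,
\begin{equation}\label{eq:S}
S\ge nL/4\quad(n\le2N^2L),\qquad S(n,N,L')\ge(L'/L)^2S(n,N,L)\quad(L'\le L).
\end{equation}
The first bound follows from $\min\{n,\ell N^2\}\ge n\ell/(2L)$. The second holds because $\min\{n,\ell N^2\}/\ell$ is nonincreasing in $\ell$, so that $S/(L(L+1))$ is nonincreasing in $L$.
\end{itemize}

\begin{lemma}\label{lem:entropy}
There is $\kappa\in(0,\infty)$ such that $\eps^{d/s}H(\eps,M)\to\kappa$ as $\eps\to0$, for each fixed $M\ge1$. Also, $\kappa_d^{1/d}\le1.1\sqrt d$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Theorem~\ref{thm:upper} with $s=1$ and $p=\infty$, and by \eqref{eq:S}, some $\psi\in\calH(n,N,L-1)$ approximates every element of $\F_1$ uniformly within $h/2$.

Given $f$, let $t\mapsto\mu+\lambda t$ be a supporting line of $\overline\omega_f$ at $h$. Then $\lambda,\mu\ge0$ and $\omega_f(t)\le\mu+\lambda t$ for all $t\ge0$. The function
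\[
g(x)=\min_{y\in[0,1]^d}\big(f(y)+\lambda\|x-y\|_2\big)
\]
is $\lambda$-Lipschitz and satisfies $f-\mu\le g\le f$. Write $g=g(0)+\lambda g_0$ with $g_0\in\F_1$, and choose $\theta$ with $\|\psi(\,\cdot\,;\theta)-g_0\|_\infty\le h/2$. Then
\[
\|\lambda\psi(\,\cdot\,;\theta)+g(0)+\mu/2-f\|_\infty\le(\lambda h+\mu)/2=\tfrac12\overline\omega_f(h).
\]
On $[0,1]^d$ this approximant equals $\lambda\sigma(\psi+1+\sqrt d+h)+b$ for a suitable $b$. It thus needs one more layer and the two intrinsic parameters $\lambda$ and $b$. Finally, $\omega_f(t)\le(1+t/h)\omega_f(h)$ for all $t\ge0$, which gives $\overline\omega_f(h)\le2\omega_f(h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Almost all of the network is a memory with $r$ independent reading channels. It stores \emph{words}, that is, elements of $\{0,\dots,A^m-1\}$.

\begin{theorem}\label{thm:memory}
Fix $r,m\in\N^+$, and let $1\le n\le N^2L$. There are an integer $J$ with
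\[
rJ\ge(1-o(1))\frac{B}{(m+2)\log_2A}
\]
and a network of width $N-d$ and depth $L+o(L)$, with at most $n$ intrinsic parameters, that computes on $\R^r$ a map of the form
\[
(t_0,\dots,t_{r-1})\mapsto\big(\Gamma_0(t_0;\theta),\dots,\Gamma_{r-1}(t_{r-1};\theta)\big).
\]
For every array of words $z_{c,j}$, $0\le c<r$, $0\le j<J$, there is $\theta$ with $\Gamma_c(j;\theta)=z_{c,j}$ for all $c,j$. The intrinsic parameters lie in at most $r+1+2n/N^2$ affine maps, none of which is the first or the last.
\end{theorem}

Each word describes the target on one cube. Put $m_1=\lceil6s\rceil+1$ and $m_0=(m_1+2)\binom{d+\us}{d}$.

\begin{proposition}\label{prop:decoder}
Fix $R\in\N^+$ and let $m=R^d+m_0$. There is a negligible map $\Psi$ on $\{0,\dots,A^m-1\}\times[0,1]^d$ such that every $g\in\F_s(A^{m_1})$ admits a word $z$ with
\[
\|\Psi(z,\cdot)-g\|_p\le(1+o(1))\Big(\frac{\kappa}{R^d\log_2A}\Big)^{s/d}.
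\]
\end{proposition}

The next lemma joins the local approximations without duplicating the memory.

\begin{lemma}\label{lem:glue}
Let $K$ be a moderate, positive, even integer.
\begin{itemize}
\item[(a)] For each color $c$ there is a negligible map $\beta_c$ that equals $\beta$ on every cube $Q_\beta$ of color $c$.
\item[(b)] There are negligible functions $\rho_c$ with the following property. Consider a uniformly bounded, equicontinuous family of tuples $(f,(g_c)_c)$ of functions on $[0,1]^d$. For each tuple, let $g_*$ equal $g_c$ on the interior of $U_c$. Then for every $\tau>0$ there is $\Lambda>0$ such that all tuples satisfy
\[
\big\|\max_c(g_c-\Lambda\rho_c)-f\big\|_p\le\|g_*-f\|_p+\tau .
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first allow depth $L+o(L)$. We may assume $n\le N^2L$. Fix $R\ge2$, and apply Theorem~\ref{thm:memory} with $m=R^d+m_0$ and $r=2^d$, identifying channels with colors. Let $K$ be the largest even integer with $K^d\le\min\{rJ,B\}$. Since $B\ge L\log_2N$, we have $B/\log_2A\to\infty$, and therefore
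\begin{equation}\label{eq:K}
K^d\ge(1-o(1))\frac{B}{(m+2)\log_2A}.
\end{equation}
Also $K\le B\le(NL)^3\le A^6$, so $C_0K^s\le A^{m_1}$.

Let $f\in\F_s$. By \eqref{eq:scale}, Proposition~\ref{prop:decoder} assigns a word $z_\beta$ to each $f_\beta$. The $(K/2)^d\le J$ cubes of color $c$ are numbered by the affine map $j_c(\beta)=\sum_{i=1}^d\frac{\beta_i-c_i}{2}(K/2)^{i-1}$. Choose $\theta$ so that $\Gamma_c(j_c(\beta);\theta)=z_\beta$ whenever $Q_\beta$ has color $c$, and put
\[
g_c(x)=K^{-s}\,\Psi\Big(\Gamma_c\big(j_c(\beta_c(x));\theta\big),\ Kx-\beta_c(x)\Big).
\]
On a cube $Q_\beta$ of color $c$ this equals $K^{-s}\Psi(z_\beta,Kx-\beta)$. Hence \eqref{eq:scale} and \eqref{eq:K} give
\begin{equation}\label{eq:err}
\|g_*-f\|_p\le(1+o(1))\Big(\frac{R^d+m_0+2}{R^d}\cdot\frac{\kappa}{B}\Big)^{s/d}.
\end{equation}
Only finitely many $\theta$ are needed, one for each array of words, and $\F_s$ is bounded and equicontinuous. Apply Lemma~\ref{lem:glue}(b) with $\tau=B^{-s/d}/N$. It gives $\Lambda$, independent of $f$, such that $\phi=\max_c(g_c-\Lambda\rho_c)$ also obeys the bound in \eqref{eq:err}.

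The network for $\phi$ consists of a negligible map, one copy of the memory with $d$ extra neurons per layer to carry $x$, and another negligible map. It has width $N$ and depth $L+o(L)$. The compositions do not alter the intrinsic entries.

Finally, run this construction with $L'=\lfloor(1-1/R)L\rfloor$ in place of $L$. The depth is then at most $L$. By \eqref{eq:S}, the error is at most
\[
(1+o(1))\Big(\frac{1+(m_0+2)R^{-d}}{(1-1/R)^2}\cdot\frac{\kappa}{B}\Big)^{s/d}.
\]
Since $m_0$ does not depend on $R$, it suffices to choose $R$ large and then $N_0$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use two published bounds.
\begin{itemize}
\item If $\psi_1,\dots,\psi_k$ are polynomials of degree at most $D$ in $\nu\le k$ real variables, then the vector $(\ind{\psi_i>0})_{i\le k}$ takes at most $2(2ekD/\nu)^\nu$ values \cite[Lemma~17]{BHLM}.
\item The common zero set in $\R^n$ of polynomials of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{n-1}\le(2\Delta)^n$ connected components \cite{Mil}.
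\end{itemize}
The following lemma lets us look at only $n$ inputs at a time. It is proved at the end of this subsection.

\begin{lemma}\label{lem:count}
Let $\calP_1,\dots,\calP_P$ be finite sets of polynomials of degree at most $\Delta$ on $\R^n$, all containing $\rho^2-\|\theta\|_2^2$ for some $\rho>0$. Suppose that the sets $X_a=\{\theta:\psi(\theta)\ge0\text{ for all }\psi\in\calP_a\}$ are nonempty and pairwise disjoint. Then
\[
P\le(2\Delta)^n\cdot\#\{\calJ:\ |\calJ|\le n,\ \calJ\subseteq\calP_a\text{ for some }a\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All estimates below are uniform in $\phi$ and $D$. The network has at most $2N^2L$ parameters and $L+1$ affine maps, so we may assume $n\le2N^2L$ and $D\le L+1$. Put $V=S\log_2(ND)$. Then $V$ is moderate, $V\to\infty$, and \eqref{eq:S} gives
\begin{equation}\label{eq:small}
nL+n\log(NL)=o(V).
\end{equation}
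Let $\overline\phi$ be $\phi$ clipped to $[-C_0,C_0]$. Clipping does not increase the distance to any $f\in\F_s$.

\step{1}{Count activation patterns on $n$ inputs.}
The \emph{pattern} of $\theta$ at $x$ records which neurons have a positive pre-activation. Given $x$ and a pattern, replace each active ReLU by the identity and each inactive one by zero. The pre-activations and the output become polynomials in $\theta$ of degree at most $D$. As $N\ge d$, those in layer $\ell$ involve at most $\nu_\ell=\min\{n,\ell N(N+1)\}$ variables.

Let $\Pi$ be the largest number of joint patterns that occur on $n$ given inputs as $\theta$ varies. Once the patterns before layer $\ell$ are fixed, that layer is described by at most $nN$ fixed polynomials. Thus $\Pi\le\prod_{\ell=1}^L2(2enND/\nu_\ell)^{\nu_\ell}$. Using $\nu\log_2(n/\nu)\le n$, we get
\begin{equation}\label{eq:Pi}
\log_2\Pi\le(1+1/N)V+O(nL)=(1+o(1))V .
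\end{equation}

\step{2}{Bound separated families on a large sample.}
Let $M$ and $1/\mu$ be moderate, and fix $x_1,\dots,x_M\in[0,1]^d$. Suppose that $\theta_1,\dots,\theta_P$ satisfy
\[
\max_{i\le M}|\overline\phi(x_i;\theta_a)-\overline\phi(x_i;\theta_b)|>2\mu\qquad(a\ne b).
\]
We claim that $\log_2P\le(1+o(1))V$.

Cut $\R$ into $O(1+1/\mu)$ closed intervals, two of them unbounded, on each of which the clipping map varies by at most $\mu$. Take $\rho>\max_a\|\theta_a\|_2$. Let $\calP_a$ contain $\rho^2-\|\theta\|_2^2$. For each $i$, add the following polynomials, formed with the pattern of $\theta_a$ at $x_i$:
\begin{itemize}
\item the pre-activation polynomial of each active neuron, and its negative for each inactive neuron;
\item at most two polynomials whose nonnegativity says that the output polynomial lies in a chosen interval containing $\phi(x_i;\theta_a)$.
\end{itemize}
Then $\theta_a\in X_a$. For $\theta\in X_a$, induction over the layers shows that the true pre-activations and output at $x_i$ equal the corresponding polynomials. A vanishing pre-activation causes no difficulty, since both branches of $\sigma$ agree at $0$. Hence $|\overline\phi(x_i;\theta)-\overline\phi(x_i;\theta_a)|\le\mu$ on $X_a$ for all $i$, and the sets $X_a$ are disjoint.

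A set $\calJ\subseteq\calP_a$ with $|\calJ|\le n$ is specified by three choices. The first is an $n$-tuple of sample points, with repetitions allowed. The second is the joint pattern of $\theta_a$ on this tuple. The third selects, for each position of the tuple, one polynomial attached to that point, or $\rho^2-\|\theta\|_2^2$, or nothing. There are therefore at most $M^n\,\Pi\,\big(O(NL+1/\mu)\big)^n$ such sets over all $a$. Lemma~\ref{lem:count} with $\Delta=D+1$ gives $P\le\Pi\,(NL)^{O(n)}$. The claim follows from \eqref{eq:small} and \eqref{eq:Pi}.

\step{3}{Construct an $L^1$-net.}
Let $\xi=(NL)^{-C_1}$, with a constant $C_1$ chosen in Step 4. Consider $P\le2^{2V}$ functions $\overline\phi(\,\cdot\,;\theta_a)$ whose mutual $L^1$-distances exceed $\xi$. Any two of them differ by more than $\xi/2$ on a set of measure at least $\xi/(4C_0)$. Draw $M=\lceil16C_0V/\xi\rceil$ independent uniform points. The probability that one of these sets is missed is at most $2^{4V}e^{-4V}<1$. So Step 2 applies with $\mu=\xi/4$ and gives $\log_2P\le(1+o(1))V$.

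In particular, no such family has $\lfloor2^{2V}\rfloor$ members, and hence none has more. A maximal family $g_1,\dots,g_P$ is then a $\xi$-net in $L^1$ for $\{\overline\phi(\,\cdot\,;\theta):\theta\in\R^n\}$, with $\log_2P\le(1+o(1))V$.

\step{4}{Compare with the entropy of $\F_s$.}
Let $\eps>\calE_{s,p}(\phi)$ and $f\in\F_s$. Choose $g=\overline\phi(\,\cdot\,;\theta)$ with $\|f-g\|_p\le\eps$, and then $a$ with $\|g-g_a\|_1\le\xi$. By \eqref{eq:avg},
\[
\|f-E_Kg_a\|_p\le\|f-E_Kf\|_p+\|E_K(f-g)\|_p+\|E_K(g-g_a)\|_\infty\le\eps+\tau,
\]
where $\tau=C_0K^{-\min\{s,1\}}+K^d\xi$. Take $K$ to be a large fixed power of $NL$, and then take $C_1$ large, so that $\tau=o(V^{-s/d})$. We have shown that $H(\eps+\tau)\le(1+o(1))V$. Lemma~\ref{lem:entropy} now gives $\eps\ge(1-o(1))(\kappa/V)^{s/d}$, as required.
\end{proof}

If all parameters are affine functions of $n$ variables, a change of variables again reduces to $n\le2N^2L$. The same proof then applies with $\nu_\ell=n$, $D=L+1$, and $V=nL\log_2(ND)$. This justifies the statement about that model in Section~\ref{sec:main}.

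\begin{proof}[Proof of Lemma~\ref{lem:count}]
Choose a small $\delta_\psi>0$ for each $\psi\in\bigcup_a\calP_a$. By compactness, the sets
\[
X_a'=\{\theta:\psi(\theta)+\delta_\psi\ge0\text{ for all }\psi\in\calP_a\}
\]
are still disjoint. The image of a polynomial map from $\R^n$ to $\R^{n+1}$ has measure zero. So we can also arrange that no $n+1$ of the equations $\psi+\delta_\psi=0$ have a common solution.

Fix $a$. Choose a point of $X_a'$ at which the set $\calJ=\{\psi\in\calP_a:\psi+\delta_\psi=0\}$ is as large as possible. Then $|\calJ|\le n$. Let $Y$ be the connected component through this point of $\{\psi+\delta_\psi=0\text{ for all }\psi\in\calJ\}$. By maximality, all other inequalities defining $X_a'$ are strict on $Y\cap X_a'$. Hence $Y\cap X_a'$ is open and closed in $Y$, and so $Y\subseteq X_a'$.

Distinct indices $a$ therefore give distinct pairs $(\calJ,Y)$. Each $\calJ$ has at most $(2\Delta)^n$ components $Y$, which proves the bound.
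\end{proof}

\section{Proof of Theorem~\ref{thm:memory}}\label{sec:memory}

\subsection{Sketch of proof}

The construction has four parts.
\begin{enumerate}
\item Encode a list of words in the orbit of one number under a sawtooth map with $o(N)$ pieces.
\item Store these numbers in weight matrices of size almost $N\times N$, as early in the network as possible.
\item Fetch the requested entry by activating one column and one row of its matrix.
\item Apply the sawtooth map in every later layer, and keep the iterate that reveals the requested word.
\end{enumerate}
All address computations are negligible by the next lemma, proved in Section~\ref{sec:tools}.

\begin{lemma}\label{lem:tool}
The following maps are negligible:
\begin{itemize}
\item[(a)] any continuous piecewise linear function on $\R$ with $o(NL)$ pieces;
\item[(b)] $Z(t)$ for moderate $t$;
\item[(c)] $\lfloor t\rfloor$ for moderate $t$ with $t-\lfloor t\rfloor\le1-\delta$, where $\delta\in(0,1)$ may depend arbitrarily on $n,N,L$; in particular, $\lfloor t\rfloor$ on any finite set of moderate numbers;
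\item[(d)] for any fixed $C$, an approximation within $(NL)^{-C}$ of the product of two moderate numbers; also the exact product of two moderate integers.
\end{itemize}
\end{lemma}

\subsection{Constructive proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Put
\[
q=\Big\lfloor\frac{N}{\log_2N}\Big\rfloor,\qquad k=\Big\lceil\frac{m\log A}{\log q}\Big\rceil,\qquad u=N-(r+1)q,\qquad g=\lceil\sqrt L\rceil .
\]
Then $u/N\to1$, $\log q/\log N\to1$, and $k=O(\log L)=o(L)$. Since $q\le A^2$,
\begin{equation}\label{eq:qk}
A^m\le q^k\le A^{m+2}.
\end{equation}

\step{1}{Store many words in one number.}
Let $T(t)=Z(qt)$. Its $k$-th iterate $T^k(t)=Z(q^kt)$ maps each interval $I_z=(z/q^k,(z+1)/q^k)$, $0\le z<q^k$, onto $(0,1)$. Given words $z_0,\dots,z_{w-1}$, put $v_w=1/2$. For $i=w-1,\dots,0$, choose $v_i\in I_{z_i}$ with $T^k(v_i)=v_{i+1}$. Then $v=v_0\in(0,1)$ satisfies
\begin{equation}\label{eq:read}
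\lfloor q^kT^{ki}(v)\rfloor=z_i\qquad(0\le i<w).
\end{equation}
We say that $v$ holds $z_i$ in \emph{slot} $i$. Every intrinsic parameter will be set to such a number.

\step{2}{Place the intrinsic parameters.}
The core of the network has hidden layers $1,\dots,L$. Write $n=rn'+n''$ with $0\le n''<r$.

There are $n''$ \emph{shared} parameters $\theta_0,\dots,\theta_{n''-1}$. They are the biases of neurons in layer $3$ whose incoming weights are zero. Each has $rw_*$ slots, where $w_*=\lfloor(L-6)/(rk)\rfloor$. Channel $c$ owns the slots $cw_*,\dots,(c+1)w_*-1$.

Each channel also has $n'$ \emph{private} parameters. To place them, give every layer $\ell\ge4$ a vector $h_\ell=(h_{\ell,0},\dots,h_{\ell,u-1})$ of neurons. Let $W_\ell$ be the matrix of weights from $h_{\ell-1}$ to $h_\ell$, with $h_3=0$. Cut the layers $4,5,\dots$ into consecutive blocks of length $g+1$, and assign the blocks to the channels cyclically. For $0\le t<n'/u^2$, \emph{page} $t$ of channel $c$ is the matrix $W_{\lambda(c,t)}$, where
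\[
\lambda(c,t)=5+(g+1)\big(r\lfloor t/g\rfloor+c\big)+(t\bmod g).
\]
So the pages of a channel fill its blocks in order, skipping the first layer of each block. The first $n_t=\min\{u^2,n'-tu^2\}$ entries of page $t$, listed row by row, are intrinsic. Each has
\[
w_t=\max\big\{0,\lfloor(L-\lambda(r-1,t)-3)/k\rfloor\big\}
\]
slots. Pages with $w_t=0$ are discarded. All other entries of the matrices $W_\ell$ are zero. Each channel owns
\[
J=n''w_*+\sum_tn_tw_t
\]
slots, and we put the words $z_{c,0},\dots,z_{c,J-1}$ in those of channel $c$, in the order given in Step 4.

\step{3}{Count the slots.}
Number the $n$ parameters from $0$, including discarded ones. The shared ones come first, and private parameter $i\in\{0,\dots,n'-1\}$ of channel $c$ gets the number $j=n''+ri+c$. It lies on page $t=\lfloor i/u^2\rfloor$. Since $j<N^2L$, we have $t\le2L$ and
\[
\lambda(r-1,t)\le rt+O(\sqrt L)\le j/u^2+O(\sqrt L)=j/N^2+o(L).
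\]
Thus $k$ times the number of slots of parameter $j$ is at least $L-\lfloor j/N^2\rfloor-o(L)$. The same holds for the shared parameters. Now $\sum_{j<n}(L-\lfloor j/N^2\rfloor)=S$, because both sides count the pairs $(j,\ell)$ with $0\le j<\min\{n,\ell N^2\}$ and $1\le\ell\le L$. By \eqref{eq:S},
\[
krJ\ge S-o(nL)=(1-o(1))S .
\]
By \eqref{eq:qk}, $k\le(m+2)\log_2A/\log_2q$. This gives the stated bound on $rJ$.

\step{4}{Compute the address.}
From now on fix a channel $c$. Split $\{0,\dots,J-1\}$ into $O(L)$ consecutive intervals: one of length $n''w_*$ for the shared parameters, and one of length $n_tw_t$ for each page. Empty intervals are omitted. Suppose the input $j$ lies in the interval starting at $j_0$. Set $(w,\lambda,i_0)=(w_*,3,cw_*)$ for the shared interval and $(w,\lambda,i_0)=(w_t,\lambda(c,t),0)$ for page $t$. Define integers $e,i,a,b,\mu$ by
\[
j-j_0=ew+i\quad(0\le i<w),\qquad e=au+b\quad(0\le b<u),\qquad\mu=\lambda+2+k(i_0+i).
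\]
We store $z_{c,j}$ in slot $i_0+i$ of the parameter $v$, where $v=\theta_b$ if $\lambda=3$ and $v=(W_\lambda)_{ab}$ otherwise. The definitions of $w_*$ and $w_t$ give $\mu\le L-2$.

On each interval, $j-j_0$, $(j-j_0)/w$, $w$, $\lambda$, and $i_0$ are affine in $j$. They are therefore negligible by Lemma~\ref{lem:tool}(a). By parts (c) and (d), so are the nonnegative integers
\[
\lambda,\ \mu,\ a,\ a^2,\ b,\ b^2 .
\]
We compute these six numbers before the core and carry them through all its layers. For integers $x,\ell$ and $0\le y\le N^2$,
\[
y\,\ind{x=\ell}=\sigma\big(y-N^2\sigma(x-\ell)-N^2\sigma(\ell-x)\big).
\]
We call this quantity a \emph{switch} when $x\in\{\lambda,\mu,b\}$, $y\in\{1,a,a^2,b,b^2\}$, and $\ell$ is a frozen integer. Any switch can be provided in any layer from the third on, at a cost of three neurons.

\step{5}{Fetch the parameter.}
In each layer $\ell$ assigned to channel $c$, define for $0\le\nu<u$
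\[
h_{\ell,\nu}=\sigma\Big((W_\ell h_{\ell-1})_\nu-1+\ind{\lambda=\ell+1}\big(2-(b-\nu)^2\big)+\ind{\lambda=\ell}\big(1-(a-\nu)^2\big)\Big).
\]
After expanding the squares, the argument is affine in $h_{\ell-1}$ and in six switches that do not depend on $\nu$. We claim that in these layers
\[
h_{\ell,\nu}=\begin{cases}\ind{\nu=b},&\ell=\lambda-1,\\ v\,\ind{\nu=a},&\ell=\lambda,\\ 0,&\text{otherwise.}\end{cases}
\]
Use induction within a block. Recall that $W_\ell=0$ in its first layer and that all entries of $W_\ell$ lie in $[0,1]$. If $\ell\notin\{\lambda-1,\lambda\}$, the argument is $(W_\ell h_{\ell-1})_\nu-1\le0$. If $\ell=\lambda-1$, then $W_\ell h_{\ell-1}=0$ and the argument is $1-(b-\nu)^2$. If $\ell=\lambda$, then layer $\ell-1$ lies in the same block and the argument is $(W_\lambda)_{\nu b}-(a-\nu)^2$. This proves the claim.

Now put
\[
\iota_4=\sum_{\nu<n''}\sigma\big(\theta_\nu-2+\ind{\lambda=3}+\ind{b=\nu}\big),\qquad
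\iota_{\ell+1}=\sigma\Big(\sum_\nu h_{\ell,\nu}-1+\ind{\lambda=\ell}\Big).
\]
The second formula is used when layer $\ell\ge4$ is assigned to $c$; for the other $\ell\ge4$ put $\iota_{\ell+1}=0$. Each $\iota_\ell$ is a sum of $O(1)$ neurons of layer $\ell$, and $\iota_\ell=v\,\ind{\ell=\lambda+1}$.

\step{6}{Extract the word.}
Define $y_4=0$ and $y_{\ell+1}=T(y_\ell)+\iota_\ell$. Since $T(0)=0$, we have $y_\ell=0$ for $\ell\le\lambda+1$ and $y_\ell=T^{\ell-\lambda-2}(v)\in[0,1]$ afterwards. Place the $q$ neurons $\sigma(y_\ell-\nu/q)$, $0\le\nu<q$, in layer $\ell$. By \eqref{eq:saw}, both $y_\ell$ and $T(y_\ell)$ are linear in them. Each step of the recursion thus takes exactly one layer.

For $4\le\ell\le L-2$, place in layer $\ell+1$ the neuron
\[
\sigma\big(y_\ell-1+\ind{\mu=\ell}\big)=y_\ell\,\ind{\mu=\ell}.
\]
One more neuron per layer keeps the running sum of these values. In layer $L$ the sum is $y_\mu=T^{k(i_0+i)}(v)$, so $\lfloor q^ky_\mu\rfloor=z_{c,j}$ by \eqref{eq:read}. Over all arrays and addresses, $q^ky_\mu$ takes finitely many values, all moderate by \eqref{eq:qk}. This last floor is therefore negligible by Lemma~\ref{lem:tool}(c).

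\step{7}{Check the size and the independence of the channels.}
The core has width $u+rq+O(1)=N-q+O(1)\le N-d$. Only negligible maps precede and follow it, so the total depth is $L+o(L)$. The intrinsic parameters occupy at most $1+r\lceil n'/u^2\rceil\le r+1+2n/N^2$ affine maps, all inside the core.

Since $W_\ell=0$ in the first layer of every block, no path of nonzero weights leads from the input of one channel to the output of another. Hence $\Gamma_c$ depends only on $t_c$ and $\theta$, even when the other inputs are not valid addresses.
\end{proof}

\section{Proofs of the remaining auxiliary results}\label{sec:tools}

\subsection{Proof of Proposition~\ref{prop:decoder}}

\begin{proof}
The $m$ digits of $z$ in base $A$ are negligible by Lemma~\ref{lem:tool}(c). Write $g=g_1+g_0$, where $g_1$ is the Taylor polynomial of $g$ at $0$ and $g_0\in\F_s$. We use $m_0$ digits for $g_1$ and $R^d$ digits for $g_0$.

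The $\binom{d+\us}{d}$ coefficients of $g_1$ are bounded by $A^{m_1}$. After rounding to a multiple of $1/A$, each takes at most $2A^{m_1+1}+1\le A^{m_1+2}$ values. Each rounded coefficient can thus be written as a fixed affine function of $m_1+2$ digits. By Lemma~\ref{lem:tool}(d), a negligible map evaluates $g_1$ from these digits with uniform error $O(1/A)$.

By \eqref{eq:scale}, the rescalings $(g_0)_\beta$ on the $R$-grid lie in the fixed class $\F_s(C_0R^s)$. By Lemma~\ref{lem:entropy}, this class is covered by $A$ balls of radius
\[
\delta=(1+o(1))(\kappa/\log_2A)^{s/d}.
\]
Let $j=2\lceil A^{1/(2d)}\rceil$, and apply $E_j$ to each center. By \eqref{eq:avg}, the new centers give a cover of radius $\delta+O(j^{-\min\{s,1\}})=(1+o(1))\delta$. Let the digit $\zeta_\beta$ be the index of a new center within this distance of $(g_0)_\beta$. Undoing the rescaling gives a function $g_*$ that is constant on each cube of the $Rj$-grid and satisfies
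\[
\|g_*-g_0\|_p\le(1+o(1))R^{-s}\delta .
\]

The value of $g_*$ on the fine cube with index $\nu$ is $\sum_\beta t_\beta(\zeta_\beta,\nu)$. Here $t_\beta$ is a table, independent of $g$, that vanishes when the fine cube is not contained in the cube $\beta$ of the $R$-grid. Each table has $A(Rj)^d=O(A^{3/2})=o(NL)$ entries. Numbering the pairs $(\zeta_\beta,\nu)$ by an affine map and interpolating linearly, we see from Lemma~\ref{lem:tool}(a) that it is negligible.

By Lemma~\ref{lem:glue}(a) for the $Rj$-grid, each color $c$ therefore has a negligible map $g_c(z,\cdot)$ that agrees with $g_*$ on the interior of $U_c$. There are finitely many words, and $\F_s$ is bounded and equicontinuous. So Lemma~\ref{lem:glue}(b) applies to the tuples $(g_0,(g_c)_c)$ with $\tau=1/A$. Adding the glued map to the approximation of $g_1$ defines $\Psi$. Its error is at most $(1+o(1))R^{-s}\delta+O(1/A)=(1+o(1))R^{-s}\delta$.
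\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:entropy}, \ref{lem:glue}, and \ref{lem:tool}}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Here $C$ and $c$ denote positive constants depending only on $d$ and $s$. Splitting off the Taylor polynomial and rounding its coefficients gives, for $M\ge1$ and $\delta\le1/2$,
\begin{equation}\label{eq:HM}
H(\delta+\delta^2,M)\le H(\delta)+C\log_2(M/\delta).
\end{equation}
Since also $H(\eps,M)\ge H(\eps)$, it suffices to treat $M=1$. Put $F(\delta)=1+\delta^{d/s}H(\delta)$.

For $\delta^4\le\eps\le\delta^2$, let $K=\lceil((\delta+\delta^2)/\eps)^{1/s}\rceil$. By \eqref{eq:scale} and \eqref{eq:HM},
\[
H(\eps)\le K^d\big(H(\delta)+C\log_2(1/\delta)\big),\qquad K^d\eps^{d/s}\le(1+C\delta^c)\delta^{d/s}.
\]
Hence $F(\eps)\le(1+C\delta^c)F(\delta)$, with new constants. Iterating along $\delta,\delta^2,\delta^4,\dots$ gives
\[
\limsup_{\eps\to0}F(\eps)\le F(\delta)\prod_{i\ge0}\big(1+C\delta^{c2^i}\big)<\infty .
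\]
The product tends to $1$ as $\delta\to0$, so the upper and lower limits of $F$ agree.

For positivity, place a smooth bump of height $cK^{-s}$ in each cube of the $K$-grid, with arbitrary signs. All these functions lie in $\F_s$ if $c$ is small. By the Gilbert--Varshamov bound, $2^{c'K^d}$ of them have mutual $L^1$-distances at least $c'K^{-s}$, for some $c'>0$. Thus $\kappa>0$.

Finally, let $f\in\F_1$. At adjacent points of $\{0,1/K,\dots,1\}^d$, the integers $\lfloor Kf\rfloor$ differ by at most $1$. So they form one of at most $(2K+1)3^{(K+1)^d}$ arrays. The value $(\lfloor Kf\rfloor+1/2)/K$ at a nearest grid point approximates $f$ within $(\sqrt d+1)/(2K)$. Therefore $\kappa_d^{1/d}\le\frac12(\sqrt d+1)(\log_23)^{1/d}$, which is below $1.1\sqrt d$ for $d\ge2$. For $d=1$ we use $\kappa_1=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
(a) On a cube $Q_\beta$ of color $c$ we have $\beta_i=c_i+2\lfloor(Kx_i-c_i)/2\rfloor$. The argument of the floor has fractional part at most $1/2$, so Lemma~\ref{lem:tool}(c) applies.

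(b) Put $t_i=Kx_i-c_i$ and
\[
\rho_c(x)=\sum_{i=1}^d\Big(\sigma\big(Z(t_i-\tfrac12)-\tfrac12\big)+\sigma(-t_i)+\sigma(t_i-K+1)\Big).
\]
This function is nonnegative and vanishes exactly on $U_c$. It is negligible on $[0,1]^d$ by Lemma~\ref{lem:tool}(b). Write $G=\max_c(g_c-\Lambda\rho_c)$.

Let $p=\infty$ and $\eps=\|g_*-f\|_\infty$. By continuity, $|g_c-f|\le\eps$ on $U_c$. The sets $U_c$ cover $[0,1]^d$, so $G\ge f-\eps$. By equicontinuity, $g_c\le f+\eps+\tau$ on an open neighborhood of $U_c$ that does not depend on the tuple. Outside it, $\rho_c$ has a positive lower bound. As the family is uniformly bounded, one large $\Lambda$ gives $G\le f+\eps+\tau$ for all tuples.

Let $p<\infty$. We have $|G|\le\max_c\|g_c\|_\infty$ for every $\Lambda$. On any given compact subset of the union of the open cubes, $G=g_*$ for all tuples once $\Lambda$ is large. It suffices to choose this subset with a complement of small measure.
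\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tool}]
(a) Write the function as an affine function plus at most $\eps NL$ terms $c_i\sigma(t-t_i)$, where $\eps=o(1)$. Evaluate $\lceil\sqrt\eps N\rceil$ terms per layer, carrying $t$ and the partial sum. This takes $\lceil\sqrt\eps L\rceil$ layers.

(b) Let $j=\lceil\sqrt N\rceil$. There is $i=O(\log L)$ such that $j^i\ge|t|$ throughout the given range. Applying the one-layer map \eqref{eq:saw} $i$ times to $|t|/j^i$ gives $Z(t)$.

(c) The function $Z$ is affine on $[t,t+\delta]$ with slope $(-1)^{\lfloor t\rfloor}$. Thus
\[
\pi=\tfrac12-\frac{Z(t+\delta)-Z(t)}{2\delta}
\]
is the parity of $\lfloor t\rfloor$, and $\lfloor t\rfloor=t-|Z(t)-\pi|$. Now use (b).

(d) By \cite[Lemma~4.2]{Lu}, for $i,j\in\N^+$ and $a<b$ there is a ReLU network of width $9j+1$ and depth $i$ that approximates the product on $[a,b]^2$ within $6(b-a)^2j^{-i}$. Take $j=\lceil\sqrt N\rceil$ and a suitable $i=O(\log L)$. For integers, approximate the product within $1/4$, add $1/2$, and apply (c).
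\end{proof}

\end{document}
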